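\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\Tr}{Tr}
\def\E{\mathbb{E}}
\def\K{\mathbb{K}}
\def\I{\mathbb{I}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}
\def\mult{{\rm mult}_1}

\begin{document}
\title{Rank of a Graph without a Spectral Gap:\\ Optimal Estimation via Counting Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank of a matrix attached to a graph can be estimated from a sampled subgraph by counting small patterns, provided the matrix has a spectral gap. We determine what is possible without a gap. Let each vertex of an $N$-vertex graph of maximum degree $d\ge3$ be kept with probability $p\le 1/(12d)$, and put $m=\log N/\log(1/p)$. We prove that the minimax error for the rank of the adjacency matrix is
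\[
\Theta\Big(N\min\Big\{1,\frac{\log d}{\log(2+m)}\Big\}\Big),
\]
with absolute constants. For fixed $d$ and $p$ this is $N/\log\log N$. The same rate holds, for every large enough fixed $d$, for the multiplicity of the Laplacian eigenvalue $1$ and for the first Betti number of the clique complex. The number of connected components, which is the multiplicity of the eigenvalue $0$, is exponentially easier. The upper bound comes from a polynomial filter and L\"uck's inequality for small eigenvalues. Our main contribution is the matching lower bound. It rests on graphs that have the same counts of all connected patterns with at most $k$ vertices, and whose normalized ranks differ by order $\min\{1,\log d/\log k\}$. They also show that estimating the rank to within $\varepsilon N$ takes $d^{\Omega(1/\varepsilon)}$ queries, even on a quantum computer.
\end{abstract}

\section{Introduction}

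A sparse sample of a sparse graph consists of small pieces, so global properties have to be inferred from the frequencies of small patterns. Khetan, Shah and Oh \cite{KSO} showed how to infer a rank in this way. They write the number of connected components as the nullity of the Laplacian, approximate the nullity by the trace of a polynomial, and estimate that trace from pattern counts. Their guarantee assumes a known spectral gap.

For components, the spectrum can be bypassed: the small components can be counted directly, and there are few large ones. No such shortcut is known for the rank of the adjacency matrix, the multiplicity of a nonzero eigenvalue, or the number of holes in the clique complex. This paper determines the error of the spectral method for these quantities when no gap is assumed, and proves that no other method does better.

\bigskip\noindent
{\bf Problem statement and approach.}
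Let $G$ be a simple graph with $N$ vertices and maximum degree at most $d$. Each vertex is placed in $\Omega$ independently with probability $p$. We know $N,d,p$ and observe the induced subgraph $G_\Omega$ up to isomorphism. For a graph parameter $\varphi$, define
\[
\cR(\varphi)=\inf_{\widehat\varphi}\sup_G \E\big[(\widehat\varphi(G_\Omega)-\varphi(G))^2\big]^{1/2},
\qquad m=\frac{\log N}{\log(1/p)} .
\]
Here $m$ is the size at which a given pattern survives with probability $1/N$. We study three parameters:
\begin{itemize}
\item $\rank A$, the rank of the adjacency matrix;
\item $\mult$, the multiplicity of $1$ as an eigenvalue of the Laplacian $L$;
\item $\beta_1$, the first real Betti number of the clique complex.
\end{itemize}

For the upper bound we keep the estimator design of \cite{KSO}. The gap is replaced by the fact that an integer matrix cannot have many very small nonzero eigenvalues.

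For the lower bound we build a linear system whose coefficients are the values of a function $x$ on a large cube. The system tests whether multiplication by $x$ can move a Fourier frequency across a band of width about $2\ell$. Multipliers of low weight cannot do so. To a large random multiplier of low weight we add a small multiple of one of high weight. The rank detects this term however small it is. A small set of coefficients does not, because on such a set the term agrees with a multiplier of low weight.

The difficulty is the size of the system. The band is defined by counting about $\ell^2$ events, while the optimal rate allows only $O(\ell)$ vertices per unit of rank. We count at this cost with a superconcentrator, by letting each event switch on either an unknown or an equation.

\bigskip\noindent
{\bf Related work.}
Estimation of the number of components from an induced subgraph goes back to Frank \cite{Fra}. Klusowski and Wu \cite{KW} found the minimax rate for chordal graphs of bounded clique number, and showed that long cycles force an error of order $N/\log N$. The estimator of \cite{KSO} applies to general graphs with a gap.

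The inequality for small eigenvalues is due to L\"uck \cite{Luck}. Clair and Whyte \cite{CW} derived logarithmic convergence rates for Betti numbers of covers from it, and Elek \cite{Elek} used it to prove that Betti numbers of bounded-degree complexes are testable. Grabowski \cite{Gra} showed that the inequality is nearly tight. That result limits polynomial filters, but it does not rule out other statistics of patterns. Approximating the whole spectrum in Wasserstein distance is a different problem. It takes $2^{\Theta(1/\varepsilon)}$ classical queries \cite{CKSV,LLY} and only polynomially many quantum queries \cite{LLY}, and it does not separate zero eigenvalues from small ones.

Our construction borrows several ideas. Bands of frequencies whose width is one standard deviation appear in Smolensky's dimension argument \cite{Smo} and in Ruzsa's niveau sets \cite{Ruz}. Our counting device is a ramp secret sharing scheme \cite{BM}, built from Valiant's link between superconcentrators and matrices with no vanishing minor \cite{Val}. We use the duality between approximate degree and bounded indistinguishability \cite{BIVW}. Poissonized moment matching is standard in lower bounds for distributions \cite{PVal}.

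\bigskip\noindent
{\bf Contributions.}
We determine $\cR(\rank A)$ up to absolute constants for all $d\ge3$ and $p\le1/(12d)$, and $\cR(\mult)$ and $\cR(\beta_1)$ for large enough fixed $d$. We also determine how accurately the exact counts of patterns with at most $k$ vertices fix the rank. Section~\ref{sec:est} gives the estimator, Sections~\ref{sec:sys} and~\ref{sec:graphs} give the hard instances, and Section~\ref{sec:main} states the theorems. Constants $c,C$ and those in $O(\cdot)$ are positive and absolute unless a dependence is indicated, and may change between occurrences.

\section{An estimator of the rank}\label{sec:est}

Let $\partial_1,\partial_2$ be the boundary matrices of the clique complex. Then $L=\partial_1\partial_1^\top$. With $L_2=\partial_2^\top\partial_2$ we have
\begin{equation}\label{eq:betti}
\beta_1=\tfrac12\Tr L-\rank L-\rank L_2 .
\end{equation}
Traces of powers of these matrices are signed counts of closed walks, and each walk can be reweighted by the inverse of its survival probability.

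\begin{lemma}\label{lem:trace}
For $K\in\{A,L,L_2\}$ and $j\ge1$ there is an unbiased estimator $\widehat\Theta_j(G_\Omega)$ of $\Tr K^j$ with variance at most $N(d/p)^{Cj}$.
\end{lemma}

The next lemma is a form of L\"uck's inequality \cite{Luck}. We write $\nul$ for nullity.

\begin{lemma}\label{lem:luck}
Let $K$ be a symmetric integer matrix of order $n$ with $\|K\|\le\Delta$, where $\Delta\ge2$. For $j\ge2$,
\[
0\le \Tr\big(I-K^2/\Delta^2\big)^j-\nul K\le 6n\,\frac{\log\Delta}{\log j}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:est}. They lead to the estimator
\begin{equation}\label{eq:est}
\widehat{\rank}\,K=-\sum_{i=1}^j\binom ji(-\Delta^{-2})^i\,\widehat\Theta_{2i}(G_\Omega),
\end{equation}
which we use with $j$ proportional to $m$.

\section{Linear systems with a hidden rank}\label{sec:sys}

Fix $q=2^s\ge4$ and a multiple $\ell$ of $40$ that is at least a large absolute constant $\ell_0$. Put
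\[
w=\ell/40,\qquad n=\ell^2,\qquad Q=q^{\ell/2}.
\]
Let $P=2^{C(n+q)}$ for a large integer $C$. Let $\zeta$ be a primitive $P$-th root of unity and $\K=\mathbb{Q}(\zeta)$.

\subsection{Levels of frequencies}

Let $X=\mathbb{F}_2^s$ and let $\one\in X$ be the all-ones vector. Let $W=X^{nq}$, with the $nq$ coordinates split into $n$ \emph{groups} of size $q$. The characters $\chi_\alpha(t)=(-1)^{\alpha\cdot t}$, $\alpha\in W$, form a basis of $\K^W$. The \emph{level} of a frequency $\alpha$ is
\[
\Phi(\alpha)=\#\{\text{groups in which $\alpha$ has an entry }0\}-\#\{\text{groups in which $\alpha$ has an entry }\one\}.
\]
Let $\cF_\theta$ be the span of the $\chi_\alpha$ with $\Phi(\alpha)\ge\theta$.

The \emph{weight} $\|\beta\|$ of $\beta\in W$ is a sum over its coordinates. An entry $0$ contributes $0$, an entry $\one$ contributes $2$, and any other entry contributes $1$. Changing one entry of $\alpha$ lowers $\Phi$ by at most $2$, and by $2$ only if a $0$ becomes $\one$. Hence
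\begin{equation}\label{eq:lip}
\Phi(\alpha+\beta)\ge\Phi(\alpha)-\|\beta\| .
\end{equation}
The multipliers of low weight are
\[
\cC={\rm span}\{\chi_\beta:\|\beta\|\le2\ell-4w\}.
\]
By \eqref{eq:lip}, each of them maps $\cF_{2\ell-4w}$ into $\cF_0$.

A \emph{transversal} is a set $T$ of $\ell$ coordinates in distinct groups. Let $\one_T\in W$ equal $\one$ on $T$ and $0$ elsewhere, so that $\|\one_T\|=2\ell$. A short list of such frequencies moves a constant fraction of all dimensions across the band.

\begin{lemma}\label{lem:signal}
There are transversals $T_1,\dots,T_J$, with $J\le(16q)^\ell$, such that multiplication by $g=\sum_{j}\chi_{\one_{T_j}}$, as a map from $\cF_{2\ell-3w}$ to $\K^W/\cF_{1-w}$, has rank at least $c|W|$.
\end{lemma}

\subsection{Testing the level with a small system}

The next lemma tests the level of $w$ functions at once. It uses $O(n)=O(w\ell)$ auxiliary functions, and this ratio of $O(\ell)$ is what makes the final bound sharp.

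\begin{lemma}\label{lem:threshold}
For every integer $0\le\theta\le2\ell$ there is a homogeneous linear system over $\K$ with the following properties.
\begin{itemize}
\item[(a)] It has $O(n|W|)$ equations and unknowns. Every nonzero coefficient is a power of $\zeta$. Each equation has $O(q)$ terms, and each unknown occurs in $O(q)$ equations.
\item[(b)] The unknowns include a tuple $f\in(\K^W)^w$. The space $B_\theta$ of those $f$ that extend to a solution satisfies $\cF_\theta^{\,w}\subseteq B_\theta\subseteq\cF_{\theta-w+1}^{\,w}$.
\end{itemize}
\end{lemma}

Put $B=B_{2\ell-3w}$ and $B'=B_0$. For $x:W\to\mathbb{Z}$ define
\[
D(x)=\dim_\K\{f\in B: xf\in B'\},\qquad R=\dim_\K B-D(g).
\]
Every element of $\cC$ maps $B\subseteq\cF_{2\ell-4w}^{\,w}$ into $\cF_0^{\,w}\subseteq B'$. Therefore
\begin{equation}\label{eq:jump}
x\in\tau g+\cC\quad\Longrightarrow\quad \dim_\K B-D(x)=R\cdot\I[\tau\ne0].
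\end{equation}
Since $B\supseteq\cF_{2\ell-3w}^{\,w}$ and $B'\subseteq\cF_{1-w}^{\,w}$, Lemma~\ref{lem:signal} gives
\begin{equation}\label{eq:R}
R\ge cw|W| .
\end{equation}

\subsection{Hiding the multiplier}

The jump in \eqref{eq:jump} cannot be seen from fewer than $Q$ values of $x$, even when these values have only $O(\ell)$ digits in base $q$.

\begin{lemma}\label{lem:hide}
There are an integer $r=O(\ell)$ and laws $\mu_0,\mu_1$ on $\{0,\dots,q^r-1\}^W$, with rational probabilities, that have the same marginal on every set of fewer than $Q$ points of $W$ and satisfy $\E_{\mu_0}D-\E_{\mu_1}D\ge R/2$.
\end{lemma}

The three lemmas of this section are proved in Appendices~\ref{app:signal}--\ref{app:hide}.

\section{From linear systems to graphs}\label{sec:graphs}

Call two laws on graphs with a common vertex set \emph{$k$-indistinguishable} if the neighbor lists of any $k$ or fewer vertices have the same joint distribution under both. We write the conditions $f\in B$ and $xf\in B'$ as one sparse system with coefficients $0$ and $1$, and take its incidence graph. This gives the following, proved in Appendix~\ref{app:graphs}.

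\begin{propo}\label{pro:pair}
There are absolute constants $c,C_0,d_0$ with the following property. For $q,\ell$ as above there are an integer $M$ with $\log M\le C_0q^2\ell^2$ and two $(q^{\ell/2}-1)$-indistinguishable laws $\pi_0,\pi_1$, with rational probabilities, on graphs with vertex set $[M]$ and maximum degree at most $C_0q^2$, such that
\begin{equation}\label{eq:gap}
|\E_{\pi_0}\varphi-\E_{\pi_1}\varphi|\ge cM/\ell
\end{equation}
for $\varphi=\rank A$. When $q=4$, the degree bound can be replaced by $3$. When $q=4$, the statement also holds for $\varphi=\mult$ and for $\varphi=\beta_1$, with degree bound $d_0$.
\end{propo}

\section{Main results}\label{sec:main}

\begin{thm}\label{thm:rank}
There are absolute constants $c,C,N_0$ such that for all $N\ge N_0$, $d\ge3$ and $0<p\le1/(12d)$,
\[
cN\min\Big\{1,\frac{\log d}{\log(2+m)}\Big\}\le\cR(\rank A)\le CN\min\Big\{1,\frac{\log d}{\log(2+m)}\Big\}.
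\]
\end{thm}

The upper bound is attained by \eqref{eq:est}, or by a constant when the minimum is of order one. Thus the spectral approach is optimal among all estimators. For a small fixed $\varepsilon$ and large $N$, the sample size $pN$ needed for error $\varepsilon N$ is $N^{1-d^{-\Theta(1/\varepsilon)}}$. For bounded degree, sampling a constant fraction $p\le1/(12d)$ of the vertices gives error of order $N/\log\log N$, and so does sampling the much smaller fraction $p=\exp(-\sqrt{\log N})$. At the latter rate, error $o(N)$ is possible exactly when $d=(\log N)^{o(1)}$.

\begin{thm}\label{thm:other}
Let $\varphi$ be $\mult$ or $\beta_1$. For $N\ge N_0$, $d\ge d_0$ and $0<p\le1/(12d)$,
\[
\frac{cN}{\log(2+m)}\le\cR(\varphi)\le\frac{C_dN}{\log(2+m)} .
\]
\end{thm}

Compare this with the Laplacian eigenvalue $0$, whose multiplicity is the Betti number $\beta_0$. For a connected set $S$ with outer boundary $\partial S$, the statistic
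\[
p^{-|S|}\,\I[S\subseteq\Omega]\,(1-1/p)^{|\partial S\cap\Omega|}
\]
is unbiased for the indicator that $S$ is a component. Summing it over $|S|\le k$ leaves bias at most $N/k$ and variance at most $Np^{-O(dk)}$. The error for components is therefore $O_d(N/(1+m))$. Passing from the eigenvalue $0$ to the eigenvalue $1$, or from $\beta_0$ to $\beta_1$, replaces $m$ by $\log m$.

The obstruction is not sampling noise. It persists when the pattern counts are known exactly.

\begin{thm}\label{thm:pattern}
Let $d\ge3$ and $k\ge2$. Consider pairs of graphs $G,G'$ of maximum degree at most $d$ that contain the same number of induced copies of every connected graph with at most $k$ vertices. Over all such pairs,
\[
\sup\frac{|\rank A(G)-\rank A(G')|}{|V(G)|}=\Theta\Big(\min\Big\{1,\frac{\log d}{\log k}\Big\}\Big),
\]
with absolute constants.
\end{thm}

So no function of these counts, linear or not, improves on the polynomial filter by more than a constant factor. The same instances defeat algorithms that choose what to look at.

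\begin{coro}\label{cor:query}
Let $d\ge3$ and let $\varepsilon$ be below an absolute constant. A classical or quantum algorithm with adjacency-list access that estimates $\rank A$ to within $\varepsilon N$, with probability $2/3$, on all graphs of maximum degree at most $d$ makes at least $d^{c/\varepsilon}$ queries in the worst case.
\end{coro}

For quantum algorithms the exponent has the right order. By the proof of Lemma~\ref{lem:luck}, it suffices to run phase estimation, as in \cite{LGZ}, with resolution $d^{-O(1/\varepsilon)}$.

\section{Conclusion}

Without a spectral gap, patterns with $k$ vertices determine the rank of a graph of degree $d$ up to a fraction of order $\min\{1,\log d/\log k\}$, and no better. A vertex sample reveals patterns of size about $m$, and this fixes the minimax rate. We close with two limitations.

\bigskip\noindent
{\bf Denser samples.}
The lower bound uses the condition $p\le1/(12d)$ to keep the sampled components small. We have not determined the rate when the sample contains large components.

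\bigskip\noindent
{\bf Other forms of access.}
Theorem~\ref{thm:pattern} concerns patterns with $k$ vertices, and not balls of radius $k$. Likewise, we do not claim that Corollary~\ref{cor:query} is tight for classical algorithms.

\section{Proofs}

\subsection{Upper bounds in Theorems \ref{thm:rank} and \ref{thm:other}}

Take $j=\lfloor cm\rfloor$ for a small $c$. If $j<2$, then $m$ is bounded and the estimator $0$ suffices. Otherwise use \eqref{eq:est} with $K=A$ and $\Delta=d$. By Lemma~\ref{lem:luck} the bias is at most $6N\log d/\log j$. By Lemma~\ref{lem:trace} and $d\le1/p$, the standard deviation is at most $\sqrt N p^{-Cj}\le N^{3/4}$. Since $m\le\log N$, this is $O(N/\log(2+m))$. The estimator $0$ covers the other term of the minimum.

For $\mult=N-\rank(L-I)$, take $\Delta=2d$ and expand the powers of $L-I$ in powers of $L$. This multiplies the bound on the standard deviation by at most $4^j$. For $\beta_1$, use \eqref{eq:betti}. The matrix $L_2$ has order at most $Nd^2$ and norm at most $3d$. \qed

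\subsection{Lower bounds in Theorems \ref{thm:rank} and \ref{thm:other}}

The following lemma converts indistinguishable laws into a minimax bound. It is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $N\ge N_0$ and $p\le1/(12d)$. Let $\varphi$ be additive over disjoint unions, zero on an isolated vertex, and bounded by $C|V(G)|$ on graphs of maximum degree at most $d$. Let $\pi_0,\pi_1$ be $k$-indistinguishable laws on such graphs with $M$ vertices. Suppose that
\[
k\ge(4+m)^3,\qquad \log M\le(\log N)^{1/4},\qquad |\E_{\pi_0}\varphi-\E_{\pi_1}\varphi|\ge\varepsilon M,\qquad \varepsilon\ge1/\log N .
\]
Then $\cR(\varphi)\ge c\varepsilon N$.
\end{lemma}

For Theorem~\ref{thm:rank}, let $q\ge4$ be the largest power of two with $C_0q^2\le d$ and $q\le m^{1/20}$. If there is none, take $q=4$ and the graphs of degree $3$. In both cases
\[
\log q\ge c\min\{\log d,\log(2+m)\}.
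\]
Let $\ell\ge\ell_0$ be the least multiple of $40$ with $q^{\ell/2}-1\ge(4+m)^3$. Then $\ell=O(1+\log(2+m)/\log q)$. As $m\le\log N$,
\[
\log M=O\big((\log N)^{1/10}(\log\log N)^2\big)\le(\log N)^{1/4}.
\]
Proposition~\ref{pro:pair} and Lemma~\ref{lem:sampling} give $\cR(\rank A)\ge cN/\ell$, as required. For Theorem~\ref{thm:other}, take $q=4$ and apply the lemma to the subclass of degree $d_0$. \qed

\subsection{Proof of Theorem \ref{thm:pattern}}

The pattern counts determine $\Tr A^i$ for $i\le k$. Lemma~\ref{lem:luck} with $j=\lfloor k/2\rfloor$ gives the upper bound for $k\ge4$, and the bound is trivial for $k<4$.

For the lower bound, let $q\ge4$ be the largest power of two with $C_0q^2\le d$. If there is none, take $q=4$ with degree $3$. Then $\log q\ge c\log d$. Take the least admissible $\ell$ with $q^{\ell/2}>k$, so that $\ell=O(1+\log k/\log d)$. Let $Z$ be a common denominator of the probabilities in Proposition~\ref{pro:pair}, and let $G_i$ be the disjoint union of $Z\pi_i(H)$ copies of each graph $H$. The count of a connected pattern in $G_i$ is $Z$ times its expected count under $\pi_i$. So $G_0$ and $G_1$ have the same counts up to size $k$. They have $ZM$ vertices, and their ranks differ by at least $cZM/\ell$. \qed

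\subsection{Proof of Corollary \ref{cor:query}}

Choose $q$ as in the preceding proof, and $\ell=\Theta(1/\varepsilon)$ so that the gap in \eqref{eq:gap} is at least $5\varepsilon M$. Run the algorithm $O(\log(1/\varepsilon))$ times, take the median, and truncate it to $[0,M]$. The expected output is within $2\varepsilon M$ of the rank on every graph, so it has different means under $\pi_0$ and $\pi_1$. The expected output of a quantum algorithm with $T$ queries is a sum of functions that each depend on at most $2T$ query answers \cite{BBCMW}. Each answer is determined by one neighbor list. Hence the total number $T$ of queries satisfies $2T\ge q^{\ell/2}$, which gives the claim. \qed

\appendix
\section{Proofs of the lemmas and the proposition}

\subsection{Proofs of Lemmas \ref{lem:trace} and \ref{lem:luck}}\label{app:est}

Expand $\Tr K^j$ as a sum of signs $\sigma(\omega)=\pm1$ over closed walks $\omega$. For $A$ these are walks in $G$. For $L$ they alternate between incident vertices and edges, and for $L_2$ between incident triangles and edges. The sign of a closed walk does not depend on the chosen orientations. The cells of $\omega$ cover a set $V(\omega)$ of at most $3j$ vertices, and $\omega$ appears in $G_\Omega$ exactly when $V(\omega)\subseteq\Omega$. So
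\[
\widehat\Theta_j=\sum_\omega\sigma(\omega)\,p^{-|V(\omega)|}\,\I[V(\omega)\subseteq\Omega]
\]
is unbiased. Terms with disjoint vertex sets are independent, and any covariance is at most $p^{-3j}$ in absolute value. Each vertex belongs to at most $d^{Cj}$ walks, so there are at most $Nd^{2Cj}$ intersecting pairs. This proves Lemma~\ref{lem:trace}.

For Lemma~\ref{lem:luck}, the product of the nonzero eigenvalues of $K$ is, up to sign, a nonzero coefficient of the characteristic polynomial. Its absolute value is therefore at least $1$. If $t$ eigenvalues $y$ satisfy $0<|y|\le\Delta j^{-1/4}$, then $1\le\Delta^nj^{-t/4}$, so $t\le4n\log\Delta/\log j$. Each of these contributes at most $1$ to the trace. Every other nonzero eigenvalue contributes at most $e^{-\sqrt j}\le2\log\Delta/\log j$. \qed

\subsection{Proof of Lemma \ref{lem:signal}}\label{app:signal}

Let $a(\alpha)$ count the groups with exactly one $0$ and no $\one$. Let $b(\alpha)$ count those with exactly one $\one$ and no $0$. For uniform $\alpha$, a group is of each of these kinds with probability $\kappa=(1-2/q)^{q-1}\ge1/16$. Call $\alpha$ \emph{typical} if
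\[
2\ell-3w\le\Phi(\alpha)\le2\ell-w,\qquad |a(\alpha)-\kappa n|\le C_1\ell,\qquad |b(\alpha)-\kappa n|\le C_1\ell .
\]
The level is a sum of $n=\ell^2$ independent, identically distributed symmetric variables with values in $\{-1,0,1\}$ and variance in $[1/8,1]$. By the Berry--Esseen theorem, the first condition has probability at least an absolute constant $2c_1$. By Chebyshev's inequality we can fix $C_1$ so that at least $c_1|W|$ frequencies are typical.

Say that $T$ \emph{fits} $\alpha$ if $\Phi(\alpha+\one_T)=\Phi(\alpha)-2\ell$. This holds exactly when each coordinate of $T$ is the only $0$ of a group with no $\one$. A uniformly random transversal therefore fits $\alpha$ with probability $u(a(\alpha))$, where
\[
u(a)=q^{-\ell}\prod_{i=0}^{\ell-1}\frac{a-i}{n-i}.
\]
Similarly, for fixed $\alpha'$, it fits $\alpha'+\one_T$ with probability $u(b(\alpha'))$. If $|a-\kappa n|\le(C_1+1)\ell$, each factor in the product is $\kappa(1+O(1/\ell))$. Hence $u_0/C_2\le u(a)\le C_2u_0$, where $u_0=(\kappa/q)^\ell$ and $C_2\ge1$ is absolute.

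Draw $J=\lfloor1/(4C_2u_0)\rfloor\le(16q)^\ell$ independent uniform transversals. For a pair $(\alpha,j)$, put $\alpha'=\alpha+\one_{T_j}$. Call the pair \emph{isolated} if $\alpha$ is typical, $T_j$ fits $\alpha$, and no $T_i$ with $i\ne j$ fits either $\alpha$ or $\alpha'+\one_{T_i}$. When $T_j$ fits $\alpha$, we have $b(\alpha')=b(\alpha)+\ell$. So for typical $\alpha$, given $T_j$, the last condition fails with probability at most $2JC_2u_0\le1/2$. The expected number of isolated pairs is thus at least $c_1|W|Ju_0/(2C_2)\ge c|W|$. Fix transversals that attain this.

Distinct isolated pairs have distinct $\alpha$ and distinct $\alpha'$. In the character basis, consider the submatrix of multiplication by $g$ with these columns $\alpha$ and rows $\alpha'$. Its diagonal entries are nonzero. If the entry in row $\alpha_1'$ and column $\alpha_2$ is nonzero, then $\alpha_1'=\alpha_2+\one_{T_i}$ for some $i$, and \eqref{eq:lip} gives $\Phi(\alpha_1)\ge\Phi(\alpha_2)$. Equality means that $T_i$ fits $\alpha_2$, which forces the two pairs to coincide. The submatrix is therefore triangular when ordered by level, and nonsingular. Its columns have level at least $2\ell-3w$ and its rows have level at most $-w$. \qed

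\subsection{Proof of Lemma \ref{lem:threshold}}\label{app:threshold}

\emph{A matrix with no vanishing minor.}
For every $\nu$ there is a directed acyclic graph with $\nu$ inputs, $\nu$ outputs and $O(\nu)$ vertices and edges, in which any $i$ inputs can be joined to any $i$ outputs by $i$ vertex-disjoint paths \cite{Val,Pip}. Replacing vertices by binary in-trees and out-trees makes the degrees bounded. Take $\nu=2n$, put an indeterminate on each edge, and let each non-input vertex be the weighted sum of its predecessors. The outputs are then a $\nu\times\nu$ matrix times the inputs.

Every minor of this matrix is a nonzero polynomial. Indeed, putting $1$ on a system of disjoint paths and $0$ elsewhere turns the submatrix into a permutation matrix. The product of all minors has degree $O(4^\nu\nu^2)<P$, so it is nonzero at some point whose coordinates are powers of $\zeta$. Fix such a point. Keeping only some inputs and outputs, we obtain an $(n+\theta)\times(n+w)$ matrix $\Gamma$ all of whose submatrices have full rank. It is computed by $O(n)$ equations of bounded size, with each unknown occurring a bounded number of times.

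\emph{The system.}
For each coordinate $i$ of $W$, introduce an unknown function $v_i$ of all coordinates except $t_i$. It has $|W|/q$ values. For each group $b$, introduce unknown functions $u_b$ and $y_b$ on $W$. Impose
\begin{align}
u_b&=\textstyle\sum_{i\in b}v_i, \label{eq:s1}\\
(y_1,\dots,y_n,0,\dots,0)^\top&=\Gamma\,(u_1,\dots,u_n,f_1,\dots,f_w)^\top, \label{eq:s2}\\
\textstyle\sum_{t_i\in X}(-1)^{\one\cdot t_i}\,y_b(t)&=0\qquad(i\in b). \label{eq:s3}
\end{align}
Equation \eqref{eq:s2} is imposed at each point of $W$, using a separate copy of the circuit for $\Gamma$. Equation \eqref{eq:s3} is imposed for each value of the coordinates other than $t_i$. Since $-1$ is a power of $\zeta$, property (a) holds.

Now pass to Fourier coefficients. By \eqref{eq:s1}, $\widehat u_b(\alpha)$ is free if group $b$ of $\alpha$ contains a $0$, and is zero otherwise. By \eqref{eq:s3}, $\widehat y_b(\alpha)$ must vanish if that group contains $\one$, and is unconstrained otherwise. Suppose that $z_0$ groups contain a $0$ and $z_1$ groups contain $\one$, so that $\Phi(\alpha)=z_0-z_1$. At frequency $\alpha$ we have $z_1+\theta$ equations in $z_0$ free unknowns and the $w$ entries of $\widehat f(\alpha)$. Their matrix is a submatrix of $\Gamma$.

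If $z_0\ge z_1+\theta$, the columns of the free unknowns span the whole target space, so every value of $\widehat f(\alpha)$ extends to a solution. If $z_0+w\le z_1+\theta$, all the columns are independent, so $\widehat f(\alpha)=0$. This is property (b). \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

\emph{Splitting $g$ into shares.}
By the Gilbert--Varshamov bound there is a binary linear code of length $\ell$, dimension $\ell/2$ and distance at least $\ell/10=4w$. Use it in each of the $s$ bit positions of the coordinates in $T_j$. This gives a subspace $\Lambda_j\subseteq W$ with $Q$ elements, supported on $T_j$, whose nonzero elements have at least $4w$ nonzero coordinates. Thus $\|\one_{T_j}+\lambda\|\le2\ell-4w$ for every nonzero $\lambda\in\Lambda_j$.

Let $W_{j,1},\dots,W_{j,Q}$ be the cosets of $\Lambda_j^\perp$. The indicator of each coset is $Q^{-1}\sum_{\lambda\in\Lambda_j}\pm\chi_\lambda$, with a plus sign at $\lambda=0$. For an integer $J\times Q$ array $\xi$, put
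\[
x_\xi(t)=\sum_{j,y}\xi_{j,y}\,\chi_{\one_{T_j}}(t)\,\I[t\in W_{j,y}].
\]
If every row of $\xi$ sums to $\tau$, then
\begin{equation}\label{eq:share}
x_\xi\in(\tau/Q)\,g+\cC .
\end{equation}

\emph{Duality.}
Let $k=Q-1$ and $\mathcal X=\{0,\dots,q^r-1\}^W$, with $r$ chosen below. Let $\mathcal P$ be the span of the real functions on $\mathcal X$ that depend on at most $k$ coordinates. We will show that the uniform distance from $D$ to $\mathcal P$ exceeds $R/4$. By linear programming duality there is then a rational signed measure of total variation norm $1$ that annihilates $\mathcal P$ and integrates $D$ to more than $R/4$. Twice its positive and negative parts are the required laws.

Suppose instead that some $\Psi\in\mathcal P$ is within $1/4$ of $(\dim B-D)/R$ on $\mathcal X$. By \eqref{eq:R} and $\dim B\le w|W|$, we have $\|\Psi\|_\infty\le C$. Write $x^{S'}$ for $x$ with its values outside $S'$ set to zero. M\"obius inversion gives
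\[
\Psi=\sum_{|S|\le k}\Psi_S,\qquad \Psi_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Psi(x^{S'}),\qquad \sum_S\|\Psi_S\|_\infty\le C(3|W|)^k .
\]
Let $h$ be the least integer with $2^h\ge100C(3|W|)^k$. Put $\tau_*=5h^2$ and $H=4J\tau_*$.

\emph{A slowly varying family of inputs.}
Let $\xi$ be a random array whose entries with $y\ge2$ are independent and uniform on $\{1,\dots,H\}$, and whose first column makes all row sums zero. Let $\xi^1,\dots,\xi^h$ be independent copies. Let $\eta$ have ones in its first column and zeros elsewhere. For integers $0\le\tau\le\tau_*$ define
\[
x^{(\tau)}=x_0+\tau x_\eta+\sum_{i=1}^hx_{\xi^i},\qquad x_0=J(hQH+\tau_*).
\]
The values of $x^{(\tau)}$ lie in $[0,2x_0]$. Each of $J,Q,\log|W|$ is at most $q^{O(\ell)}$, hence so are $h,H,x_0$. We can therefore fix $r=O(\ell)$ with $q^r>2x_0$, so that $x^{(\tau)}\in\mathcal X$.

Put $\psi(\tau)=\E\,\Psi(x^{(\tau)})$. Constants belong to $\cC$, so \eqref{eq:jump} and \eqref{eq:share} give
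\begin{equation}\label{eq:psi}
|\psi(0)|\le\tfrac14,\qquad |\psi(\tau)-1|\le\tfrac14\quad(1\le\tau\le\tau_*).
\end{equation}

Fix $S\subseteq W$ with $|S|<Q$. For each $j$, some coset $W_{j,y_j}$ misses $S$. Let $\eta'$ have ones at the positions $(j,y_j)$ and zeros elsewhere. Then $x_\eta=x_{\eta-\eta'}$ on $S$. The array $\eta-\eta'$ has zero row sums, and adding it to $\xi$ shifts at most $J$ of the independent uniform entries by one. Hence the laws of $x_\xi+x_\eta$ and of $x_\xi$, restricted to $S$, are at $\ell_1$ distance at most $2J/H$.

The $h$-th forward difference in $\tau$ of the law of $x^{(\tau)}$ on $S$ is a translate of the $h$-fold convolution of the difference of these two laws. Summing over $S$, we get for $0\le\tau\le\tau_*-h$
\[
|\nabla^h\psi(\tau)|\le C(3|W|)^k(2J/H)^h\le\tfrac1{100}\,\tau_*^{-h}.
\]
Let $\psi_0$ be the polynomial of degree less than $h$ that agrees with $\psi$ at $0,\dots,h-1$. Summing the differences $h$ times gives
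\[
|\psi(\tau)-\psi_0(\tau)|\le\binom\tau h\max|\nabla^h\psi|\le\tfrac1{100}
\]
at all integers $0\le\tau\le\tau_*$.

\emph{The contradiction.}
We use the following form of Markov's inequality \cite{NS}. If a real polynomial takes values in an interval of length $b$ at $0,1,\dots,\tau_*$, and its derivative has absolute value at least $a$ somewhere in $[0,\tau_*]$, then its degree is at least $\sqrt{a\tau_*/(a+b)}$. By \eqref{eq:psi}, this applies to $\psi_0$ with $a=0.48$ and $b=1.52$. It gives $\deg\psi_0\ge\sqrt{1.2}\,h$, a contradiction. \qed

\subsection{Proof of Proposition \ref{pro:pair}}\label{app:graphs}

\emph{Multiplication by $x$.}
Take the system of Lemma~\ref{lem:threshold} for $f\in B$, and a second one for $f'\in B'$. We add equations that force $f'_i(t)=x(t)f_i(t)$ for each $i\le w$ and $t\in W$. Let $a_1,\dots,a_r$ be the base-$q$ digits of $x(t)$, most significant first. Make a chain of copies $f^{(1)}=f_i(t)$, $f^{(j)}=f^{(j-1)}$, and impose
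\[
z_0=0,\qquad z_j=qz_{j-1}+a_jf^{(j)},\qquad f'_i(t)=z_r .
\]
To multiply by an integer $0\le a\le q$, use the identity $a=\sigma_a\bar\sigma_a-\gamma_a$, where
\[
\sigma_a=\sum_{j=1}^a\zeta^{2^j},\qquad \bar\sigma_a=\sum_{j=1}^a\zeta^{-2^j},\qquad \gamma_a=\sum_{\substack{1\le j,j'\le a\\ j\ne j'}}\zeta^{2^j-2^{j'}} .
\]
Thus $az$ is computed with two new unknowns, $z'=\bar\sigma_az$ and $z''=\sigma_az'-\gamma_az$.

The combined system has $O((n+wr)|W|)=O(\ell^2|W|)$ equations and unknowns. Projection to $f$ maps its solution space onto $\{f\in B:xf\in B'\}$, with a kernel that does not depend on $x$. So the solution space has dimension $D(x)$ plus a constant.

\emph{Coefficients $0$ and $1$.}
In the basis $1,\zeta,\dots,\zeta^{P/2-1}$ of $\K$ over $\mathbb{Q}$, multiplication by a power of $\zeta$ is a signed permutation matrix. Within each of $\sigma_a,\bar\sigma_a,\gamma_a$ the exponents are distinct modulo $P/2$, because $P\ge2^{q+2}$. Multiplication by each of them is therefore a $\{0,\pm1\}$ matrix with at most $q^2$ nonzero entries in every row and column.

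Rewrite the system over $\mathbb{Q}$ in this basis. This multiplies the dimension of the solution space by $P/2$. Remove the negative coefficients by adding, for each unknown $y$, an unknown $y^-$ and the equation $y+y^-=0$. We obtain a $\{0,1\}$ matrix $E(x)$ of fixed shape, with $O(q^2)$ ones in every row and column.

Let $G(x)$ be the bipartite incidence graph of $E(x)$. It has $M=O(\ell^2P|W|)$ vertices, so $\log M=O(q^2\ell^2)$. Since $\rank A(G(x))=2\rank E(x)$,
\[
\nul A(G(x))=P\,D(x)+\text{constant}.
\]
The only coefficients that depend on $x$ occur in the multiplication at a single point $t$, and their equations and unknowns are not shared with other points. So \emph{each neighbor list depends on at most one value $x(t)$}. Let $\pi_i$ be the law of $G(x)$ for $x\sim\mu_i$. By Lemma~\ref{lem:hide} these laws are $(Q-1)$-indistinguishable. By \eqref{eq:R}, their expected ranks differ by at least $PR/2\ge cM/\ell$.

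For the remaining claims let $q=4$. The union $\bar G$ of all the graphs $G(x)$ then has maximum degree at most an absolute constant $\bar d$. Call its edges \emph{potential}. Each of the following three constructions has a fixed vertex set of size $O(M)$, and each of its neighbor lists is determined by one neighbor list of $G(x)$. Indistinguishability is therefore preserved.

\emph{Degree three.}
Replace each vertex $v$ by a path $v_0v_1\cdots v_{4\bar d}$. Assign the potential edges at $v$ to distinct vertices among $v_0,v_4,v_8,\dots$, and keep those present in $G(x)$. For a kernel vector of the new adjacency matrix, the equations at the odd path vertices force equal values at $v_0,v_4,\dots$. The equations at the even path vertices are solvable exactly when the original equation at $v$ holds, and then they determine the values at the odd vertices uniquely. The nullity is unchanged.

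\emph{The Laplacian eigenvalue $1$.}
We hang trees from the vertices and eliminate them from $L-I$ by Schur complements, which preserves the nullity. A pendant path with two vertices has the nonsingular block
$\left(\begin{smallmatrix}1&-1\\-1&0\end{smallmatrix}\right)$, whose inverse has top left entry $0$. Counting the attaching edge, it adds $1$ to the diagonal entry of its parent.

Next consider a pendant tree with six vertices, in which the root has one child and the child carries two such paths. After the paths are eliminated, the child has diagonal entry $2$. After the child is eliminated, the root has diagonal entry $1-\frac12=\frac12$. So this tree adds $1-2=-1$ to its parent.

At each vertex $v$ of $G(x)$, hang one path, and one six-vertex tree for each edge at $v$. For each absent potential edge at $v$, add six isolated vertices instead. They do not affect $\mult$. The diagonal entry of $v$ becomes $(\deg v-1)+1-\deg v=0$, so the Schur complement is $-A(G(x))$. The new graph has $\mult=\nul A(G(x))$.

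\emph{The first Betti number.}
Take an oriented circle for each column of $E(x)$. For each row, take an oriented sphere with one hole for each potential edge of that row. If the edge is present, join the hole by a cylinder to the circle of its column, so that the circle appears in the boundary with coefficient $+1$. If it is absent, cap the hole with a disk. Use fixed triangulations of bounded size, with the cylinders subdivided. Add a fixed path of new edges through one vertex of each circle and each sphere. Call the resulting connected $2$-complex $Y(x)$.

A $2$-cycle has a constant coefficient on the surface belonging to each row, and these coefficients form a vector in the left kernel of $E(x)$. Hence $\beta_2(Y(x))$ is a constant minus $\rank E(x)$. A disk adds $1$ to the Euler characteristic and a cylinder adds $0$. So the Euler characteristic is a constant minus the number $e(x)$ of edges of $G(x)$, and
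\[
\beta_1(Y(x))=\text{constant}-\rank E(x)+e(x).
\]
The mean of $e(x)$ is the same under both laws.

Finally, take as vertices all simplices that occur in some $Y(x)$. Join two of them when one is a proper face of the other and the larger belongs to $Y(x)$. This graph has bounded degree. Its clique complex is the barycentric subdivision of $Y(x)$ together with isolated points, so it has the same $\beta_1$. \qed

\subsection{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

Under hypothesis $i\in\{0,1\}$, let $G$ consist of $b=\lfloor N/(2M)\rfloor$ independent \emph{blocks} with law $\pi_i$, padded with isolated vertices. The two means of $\varphi(G)$ differ by at least $\varepsilon N/4$, and the variances are $O(NM)=o(\varepsilon^2N^2)$. We show that, after a change affecting at most $N^{1/4}$ vertices, the two laws of the sample are at total variation distance $o(1)$. Le Cam's argument then shows that every estimator errs by $c\varepsilon N$ with probability at least $1/3$ under one of the hypotheses. All $o(1)$ terms are uniform as $N\to\infty$.

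\emph{Case 1: $\log(1/p)\ge(\log N)^{1/3}$.}
Here $M\le p^{-1/2}$. The probability that some block has more than $k$ sampled vertices is at most $N(Mp)^k\le Np^{2m}=1/N$. Given any $\Omega$ outside this event, the two laws of the sample coincide.

\emph{Case 2: $\log(1/p)<(\log N)^{1/3}$.}
Here $k\ge m^3\ge(\log N)^2$. Put $s_0=(\log N)^{1/3}$ and $\lambda=N^{1/5}$. Call a connected graph \emph{small} if it has at most $s_0$ vertices and maximum degree at most $d$. There are $N^{o(1)}$ small isomorphism types, and $p^{-s_0}=N^{o(1)}$.

For each small type $H$, add an independent Poisson number of disjoint copies of $H$, with mean $\lambda p^{-|V(H)|}$. With probability $1-o(1)$ these copies have at most $N^{1/4}$ vertices in total. In that case they replace as many padding vertices, and otherwise we omit them. There are at least $N/2$ padding vertices, and the distance between ${\rm Bin}(n',p)$ and ${\rm Bin}(n'+1,p)$ is $O(\sqrt{p/n'})$. So, at a cost of $o(1)$ in total variation, we may analyze the sample as if the copies were always added and no padding were removed.

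Record the sample by the number of its components of each type. This vector is
\[
\Pi+Z_1+\dots+Z_b+Z' .
\]
Here $Z_j$ comes from block $j$, and $\Pi$ counts the added copies that are sampled completely. The coordinates of $\Pi$ at the small types are independent Poisson variables with mean $\lambda$. The remainder $Z'$ has the same law under both hypotheses. By Poisson splitting, all the summands are independent. Changing one block at a time, it suffices to show that the two laws of $\Pi+Z_1$ are at distance $o(1/N)$.

Let $\rho$ be the law of $\Pi$. Let $\nabla_H$ be the operator on measures that adds one component of type $H$, minus the identity. Given the block $G_1$ and its sample, the law of $\Pi+Z_1$ is $\prod_S(I+\nabla_{G_1[S]})\rho$, where $S$ runs over the components of the sample. Expand the product and average over the sample. Given $G_1$, the law becomes
\begin{equation}\label{eq:expand}
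\sum_{\cS}p^{|U|}(1-p)^{|\partial U|}\prod_{S\in\cS}\nabla_{G_1[S]}\,\rho,\qquad U=\bigcup_{S\in\cS}S .
\end{equation}
The sum is over families $\cS$ of pairwise disjoint and nonadjacent connected sets. Each term, including whether $\cS$ is such a family, is determined by the neighbor lists of $U$. The terms with $|U|\le k$ therefore have the same expectation under $\pi_0$ and $\pi_1$.

To bound the other terms, split each Poisson coordinate into $M$ independent summands of mean $\lambda/M$, and let each small $S\in\cS$ act on its own summand. The first difference of a Poisson law of mean $\mu$ has $\ell_1$ norm $\E|{\rm Poi}(\mu)/\mu-1|\le\mu^{-1/2}$. Hence
\[
\Big\|\prod_{S\in\cS}\nabla_{G_1[S]}\,\rho\Big\|_1\le\prod_{S\in\cS}a(S),\qquad
a(S)=\begin{cases}(M/\lambda)^{1/2},&|S|\le s_0,\\ 2,&|S|>s_0.\end{cases}
\]
A vertex lies in at most $(ed)^j$ connected sets of size $j$, and $2epd\le1/2$. So the terms of \eqref{eq:expand} with $|U|>k$ have total norm at most
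\[
2^{-k}\exp\Big(\sum_{S\text{ connected}}a(S)(2p)^{|S|}\Big)\le2^{-k}\exp\Big(M\big((M/\lambda)^{1/2}+2^{2-s_0}\big)\Big)\le e\,2^{-k}.
\]
The last step uses $\log M\le(\log N)^{1/4}$. Since $k\ge(\log N)^2$, this is $o(1/N)$. \qed

\end{document}
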